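\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{\textbf{Sharp conditions for list recovery of signals with tight frames}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~Signals that are nearly $s$-sparse with respect to a tight frame $D$ can be recovered when the $D$-restricted isometry constant obeys $\delta_{ts}<t/(4-t)$. At this bound two sparse signals may have the same measurements. This paper asks how many may do so beyond it. For $2\le k\le 4s/3$ we prove that $\delta_k<(k-1)/(2s-1)$ guarantees stable recovery up to a list whose size does not depend on the dimensions. The bound is exact for all such $k$ and $s$: at equality, arbitrarily many sparse signals may share their measurements. For $0<t\le1$ we also prove that a list of two signals suffices when $\delta_{\lceil ts\rceil+2}<2t/(6-t)$, and that this constant is optimal. Thus, for $t=1$ and large $s$, the known threshold $1/3$ is followed by two others, $2/5$ and $1/2$.
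\end{quote}

{\bf AMS Classification (2020)}:~~94A12, 94A20, 42C15, 94B65

\section{Introduction}

Compressed sensing deals with the linear model
$$b=\Phi f+z,$$
in which a signal $f\in\R^N$ is to be estimated from $b\in\R^M$. The matrix $\Phi\in\R^{M\times N}$ is given and $z$ is noise. Many signals have few significant coefficients in a tight frame, that is, in a matrix $D\in\R^{N\times d}$ with $DD^*=I$. The usual estimator for them is $l_1$-analysis, which minimizes $\|D^*f\|_1$ among the signals that fit the data. It is studied through the following notion of Cand\`es et al.~\cite{CENR}. A vector $x$ is called $k$-sparse if the number $\|x\|_0$ of its nonzero entries is at most $k$.

\begin{definition}
($D$-RIP) The constant $\delta_k$ is the least $\delta\ge0$ such that
$$(1-\delta)\|Dx\|_2^2\le\|\Phi Dx\|_2^2\le(1+\delta)\|Dx\|_2^2$$
for every $k$-sparse $x\in\R^d$.
\end{definition}

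The first sufficient condition for stable recovery was $\delta_{2s}<0.08$ \cite{CENR}. Lin et al.~\cite{LLS} obtained $\delta_s<0.307$, and Zhang and Li \cite{ZL15} reached $\delta_s<1/3$ and $\delta_{2s}<\sqrt2/2$. For $D=I$ and $t\ge4/3$, Cai and Zhang \cite{CZ14} found the sharp condition $\delta_{ts}<\sqrt{(t-1)/t}$. For $2\le ts<4s/3$ they conjectured the condition $\delta_{ts}<t/(4-t)$. It was proved by Zhang and Li \cite{ZL18} and extended to tight frames by Huang et al.~\cite{HWZW}. More recently, R.~Y.~Zhang \cite{RYZ} obtained the same thresholds for the LASSO.

The bound $t/(4-t)$ cannot be raised by a better estimator, because at this value two $s$-sparse signals may have identical measurements (see \cite{CZ13,CZ14}, or Theorem~\ref{t4} below). However, an ambiguity between two signals costs only one bit. We therefore ask how large $\delta_{ts}$ must be before a third signal can appear, and how large before the ambiguity becomes unbounded. Write $x_{[s]}$ for a vector obtained from $x$ by keeping $s$ entries of largest magnitude.

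\begin{definition}
The matrix $\Phi$ allows list recovery of order $s$ with size $L$ and constants $A,B$ if for every $b\in\R^M$ there is a set $\Lambda(b)\subset\R^N$ of at most $L$ signals such that
\begin{equation}\label{list}
\min_{g\in\Lambda(b)}\|g-f\|_2\le A\|\Phi f-b\|_2+B\frac{\|D^*f-(D^*f)_{[s]}\|_1}{\sqrt s}\qquad\text{for all }f\in\R^N.
\end{equation}
\end{definition}

The closest earlier work is that of Abo Khamis et al.~\cite{AGNR}, who carried list decoding over to sparse approximation. Their dimension-free bounds count approximate representations whose supports are disjoint or seldom overlap, under coherence assumptions that already make exact representations unique. Dragotti and Lu \cite{DL} listed the sparse representations of a vector in special pairs of bases. We know of no earlier restricted isometry threshold for the list size beyond the range of uniqueness.

In this paper we determine two such thresholds, for arbitrary tight frames and with no assumption on the supports. Lists of size two suffice up to $2t/(6-t)$ when $t\le1$. Lists of dimension-free size suffice up to $(ts-1)/(2s-1)$ when $t\le4/3$. The last number tends to $t/2$, which for small $t$ is nearly twice the uniqueness bound. For signals with pairwise nonpositive inner products we obtain the whole sequence of thresholds $t(n-1)/(2n-t)$, $n=2,3,\dots$, whose first term is $t/(4-t)$.

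Section 2 contains the notation and four lemmas. The theorems are stated in Section 3 and proved in Section 4. Section 5 concludes.

\section{Some technical lemmas}

As in \cite{HWZW}, complete the rows of $D$ to an orthonormal basis of $\R^d$ by the rows of a matrix $D^\perp$. Given an order $k\ge2$ and a number $\delta$ with $\delta_k\le\delta<1$, put
$$\Psi=\frac1{\sqrt{1-\delta}}\begin{pmatrix}\Phi D\\ D^\perp\end{pmatrix},\qquad \Gamma=\frac{2\delta}{1-\delta}.$$
Since $\|Dx\|_2^2+\|D^\perp x\|_2^2=\|x\|_2^2$, we have
\begin{equation}\label{rip}
\|x\|_2^2\le\|\Psi x\|_2^2\le(1+\Gamma)\|x\|_2^2\qquad\text{whenever }\|x\|_0\le k.
\end{equation}
For $\theta>0$, a finite set $\mathcal X\subset\R^d$ is called \emph{$\theta$-confusable} if
$$\|\Psi(x-x')\|_2\le\theta\|x-x'\|_2\qquad\text{for all }x,x'\in\mathcal X.$$
We write each $s$-sparse vector as a sum of exactly $s$ \emph{pieces}. These are $1$-sparse vectors with disjoint supports, some of which may be zero. We also put $a_+=\max\{a,0\}$.

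The first lemma is the averaging over subsets used in \cite{ZL18,HWZW}.

\begin{lemma}\label{l1}
Let $v=v_1+\dots+v_n$ with $n\ge2$. Let $J$ be a uniformly random subset of $\{1,\dots,n\}$ of size $l\ge1$, and put $v_J=\sum_{j\in J}v_j$. Every quadratic form $F$ satisfies
\begin{align}
\E F(v_J)&=\frac{l}{n(n-1)}\Big[(l-1)F(v)+(n-l)\sum_jF(v_j)\Big],\label{s1}\\
\E F\Big(\frac nl v_J\Big)&=F(v)+\Big(\frac nl-1\Big)\frac1{n-1}\sum_{i<j}F(v_i-v_j).\label{s2}
\end{align}
\end{lemma}

\begin{proof}
An index lies in $J$ with probability $l/n$, and a pair of indices with probability $l(l-1)/(n(n-1))$. This gives \eqref{s1}. Then \eqref{s2} follows from $\sum_{i<j}F(v_i-v_j)=n\sum_jF(v_j)-F(v)$.
\end{proof}

The second lemma turns a bound on confusable sets into a decoder.

\begin{lemma}\label{l2}
Let $r\ge0$ be an integer. If every $\theta$-confusable set of $(s+r)$-sparse vectors has at most $L$ elements, then $\Phi$ allows list recovery of order $s$ with size $L$ and
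$$A=\frac{3}{\theta\sqrt{1-\delta}},\qquad B=\sqrt{\frac s{r+1}}+\frac{3\sqrt{1+\Gamma}}{\theta}\left(\sqrt{\frac s{r+1}}+\sqrt{\frac sk}\right).$$
\end{lemma}

\begin{proof}
Every $(s+r)$-sparse $h$ obeys $\|\Psi h\|_2\ge\theta\|h\|_2$, since otherwise its multiples would form arbitrarily large confusable sets. Put $\rho(x)=\|\Psi x-(b,0)/\sqrt{1-\delta}\|_2$. For $|S|\le s+r$, let $x^S$ minimize $\rho$ over the vectors supported in $S$. If $x$ is supported in $S$, then $\rho(x)^2=\rho(x^S)^2+\|\Psi(x-x^S)\|_2^2$. Hence $\|x-x^S\|_2\le\rho(x)/\theta$.

Go through the vectors $x^S$ in order of increasing $\rho$. Keep $x^S$ if its distance to each vector kept earlier exceeds $2\rho(x^S)/\theta$. If $x$ is kept after $x'$, then $\|\Psi(x-x')\|_2\le2\rho(x)<\theta\|x-x'\|_2$, so at most $L$ vectors are kept. Moreover, every $(s+r)$-sparse $x$ is within $3\rho(x)/\theta$ of a kept vector. Let $\Lambda(b)$ be the image of the kept vectors under $D$.

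Given $f$, put $x=(D^*f)_{[s+r]}$, $h=D^*f-x$ and $\xi=\|D^*f-(D^*f)_{[s]}\|_1$. Then $\|h\|_1\le\xi$ and $\|h\|_\infty\le\xi/(r+1)$, so $\|h\|_2\le\xi/\sqrt{r+1}$. Cut $h$ into blocks of $k$ entries in order of decreasing magnitude. The $l_2$ norm of each block after the first is at most $k^{-1/2}$ times the $l_1$ norm of its predecessor. Therefore
$$\|\Psi h\|_2\le\sqrt{1+\Gamma}\,\big(\|h\|_2+\xi/\sqrt k\big).$$
Since $\|D\|\le1$ and $\rho(D^*f)=\|\Phi f-b\|_2/\sqrt{1-\delta}$, the claim follows from
$$\min_{g\in\Lambda(b)}\|g-f\|_2\le\|h\|_2+\frac3\theta\big(\rho(D^*f)+\|\Psi h\|_2\big).\qedhere$$
\end{proof}

The next lemma concerns real numbers only. Its second case will let us treat three signals whose supports overlap arbitrarily.

\begin{lemma}\label{l3}
Let $n\ge2$, $Y\ge0$ and $\beta,c_i,p_i,q_i>0$ for $1\le i\le n$. Put $\gamma=1+\beta$ and $m_i=(\gamma p_i+q_i)/\beta$. Call $w\in\R^n$ admissible if $0\le w_i\le m_i$ and $\sum_iw_i\le1$. Suppose that for all admissible $w$, with sums taken over the support of $w$,
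\begin{align}
Y\Big(\sum\lambda_i\Big)^2+\sum\lambda_i^2c_i\Big(\frac{p_i}{w_i}-1\Big)&\ge0&&\text{if $\lambda_i\lambda_j\le0$ for all $i\ne j$},\label{L}\\
Y\Big(\sum\lambda_i\Big)^2-\sum\lambda_i^2c_i\Big(\frac{q_i}{w_i}+1\Big)&\le0&&\text{if $\lambda_i\ge0$ for all $i$}.\label{U}
\end{align}
Assume either (i) $\min_im_i\ge1$, or (ii) $n=3$, $\beta\le4/3$ and $\max_im_i\ge1$. Then
$$\sum_im_i\ge\frac n2+\frac{n-1}\beta.$$
\end{lemma}

\begin{proof}
For $i\ne j$ put $e_{ij}=p_i+p_j-1$. If $e_{ij}<0$, we can choose $w_i\in(p_i,m_i]$ and $w_j\in(p_j,m_j]$ with $w_i+w_j\le1$, and then $\lambda_i=1$, $\lambda_j=-1$ violate \eqref{L}. Thus $e_{ij}\ge0$, and $\Delta:=\sum_i(p_i-\frac12)\ge0$. The assertion is equivalent to
\begin{equation}\label{goal}
\sum_i(p_i+q_i)+\beta\Delta\ge n-1.
\end{equation}

Put $y_i=Y/c_i$. The choice $\lambda_i=w_i/(c_i(q_i+w_i))$ in \eqref{U} shows that
\begin{equation}\label{U2}
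\sum_i\frac{y_iw_i}{q_i+w_i}\le1\qquad\text{for all admissible }w.
\end{equation}
Given numbers $\zeta_i\le y_i$, take $w_i=\min\{(\zeta_i-q_i)_+,m_i\}$. If $\sum_iw_i>1$, then scaling $w$ down to sum $1$ would give $y_i>q_i+w_i$ on its support, contrary to \eqref{U2}. So $w$ is admissible. The $i$th term in \eqref{U2} is at least $\zeta_i-q_i$ if $\zeta_i-q_i\le m_i$, and at least $\zeta_i-q_i\zeta_i/m_i$ otherwise. Hence
\begin{equation}\label{U3}
\sum_i\big(\zeta_i-q_i\max\{1,\zeta_i/m_i\}\big)\le1.
\end{equation}
Let $\bar m_i=\min\{1,m_i\}$. Using \eqref{L} with the single weight $w_i=\bar m_i$, we get $y_i\ge1-p_i/\bar m_i$. With $\zeta_i=1-p_i/\bar m_i$, inequality \eqref{U3} yields
\begin{equation}\label{pad}
\sum_i\frac{p_i+q_i}{\bar m_i}\ge n-1.
\end{equation}
This proves \eqref{goal} under (i).

Now assume (ii), and call $i$ \emph{short} if $m_i<1$. By (i) we may assume that a short index exists. Suppose that \eqref{goal} fails, that is,
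\begin{equation}\label{fail}
\gamma\Delta+q_1+q_2+q_3<\tfrac12.
\end{equation}
For $\{i,j,l\}=\{1,2,3\}$ we have
\begin{equation}\label{ids}
\Delta=(p_i-\tfrac12)+e_{jl}=(\tfrac12-p_i)+e_{ij}+e_{il}=\tfrac12(e_{ij}+e_{il}+e_{jl}).
\end{equation}
Thus $p_i\ge\frac12-\Delta>\beta/(2\gamma)$. As $m_i>\gamma p_i/\beta$, it follows that
\begin{equation}\label{mb}
m_i>\frac12,\qquad m_i-p_i>\frac{p_i}\beta>\frac1{2\gamma}.
\end{equation}
We reach a contradiction by deriving \eqref{goal}.

\emph{The case $\beta\le1$.} Here $p_i\le m_i/2$, so a short index $i$ has $p_i<1/2$ and is unique. For this index,
\begin{align*}
(p_i+q_i)\Big(\frac1{m_i}-1\Big)&=\beta\,\frac{(m_i-p_i)(1-m_i)}{m_i}\\
&=\beta\Big(\frac12-p_i-\frac{(2m_i-1)(m_i-2p_i)}{2m_i}\Big)\le\beta\Delta.
\end{align*}
Together with \eqref{pad}, this gives \eqref{goal}.

\emph{The case $1<\beta\le4/3$.} Among the indices that are not short, let $l$ have the least $p_l$. Let $i$ be short and put $u=1-m_i$. Then $p_l-u=e_{il}+m_i-p_i>0$. Also $Y>0$, because $y_i\ge1-p_i/m_i>0$. Put $H=(p_l-u)/(uy_l)$, and apply \eqref{L} with $w_i=m_i$, $w_l=u$, $\lambda_i=1$ and $\lambda_l=-1/(1+H)$. We obtain $H/(1+H)\ge(m_i-p_i)/(m_iy_i)$. Since $y_l\ge1-p_l$,
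\begin{align*}
y_i&\ge\frac{m_i-p_i}{m_i}\Big(1+\frac{u(1-p_l)}{p_l-u}\Big)=\frac{(m_i-p_i)p_l}{p_l-u}\\
&=1-p_i-\frac{ue_{il}}{m_i-p_i+e_{il}}\ge1-p_i-\kappa_ie_{il},
\end{align*}
where $\kappa_i=(1-p_i)/(m_i-p_i)-1>0$. Use \eqref{U3} with $\zeta_i=1-p_i-\kappa_ie_{il}$ for short indices and $\zeta_i=1-p_i$ for the others. This gives $\sum_i(p_i+q_i)+\Omega\ge2$, where
$$\Omega=\sum_{i\text{ short}}\Big[\kappa_ie_{il}+q_i\Big(\frac{1-p_i}{m_i}-1\Big)_+\Big].$$
It remains to check that $\Omega\le\beta\Delta$.

Suppose that only $i$ is short, and put $\tau=(\frac12-p_i)_+$. The third index $j$ has $p_j\ge p_l$, hence $p_j\ge1/2$. So \eqref{ids} gives $\tau+e_{il}\le\Delta$, whether or not $\tau=0$. By \eqref{mb} and \eqref{fail},
$$\Omega\le(\beta+2\gamma\tau)e_{il}+2\tau q_i\le(\beta+2\gamma\tau)e_{il}+\tau(1-2\gamma\Delta)\le\beta e_{il}+\tau\le\beta\Delta.$$

Suppose finally that $i$ and $j$ are both short. Then $p_i,p_j<\beta/\gamma$, and therefore $p_i,p_j>1/\gamma$. Since $\beta^2\le\gamma$, we have $m_i>1/\beta\ge\beta/\gamma>1-p_i$, and likewise for $j$. Thus $\Omega=\kappa_ie_{il}+\kappa_je_{jl}$. By \eqref{mb}, $\kappa_i\le\phi(p_i)$ and $\kappa_j\le\phi(p_j)$ for the decreasing function $\phi(p)=\beta/p-\gamma$. As $p_i\ge1-p_j$,
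$$\phi(p_i)+\phi(p_j)\le\frac{\beta}{p_j(1-p_j)}-2\gamma\le\gamma^2-2\gamma=\beta^2-1\le\beta.$$
The pairs $(\phi(p_i),\phi(p_j))$ and $(e_{il},e_{jl})$ are oppositely ordered, so
$$\Omega\le\tfrac12\big(\phi(p_i)+\phi(p_j)\big)(e_{il}+e_{jl})\le\beta\Delta.\qedhere$$
\end{proof}

\begin{lemma}\label{l4}
Let $t>0$, $n\ge2$ and $k=\lceil ts\rceil+n-1$. Let $0<\vartheta=2\sqrt n\,\theta<1$ and put
\begin{equation}\label{beta}
\beta=\Big(\frac{\sqrt{1+\Gamma}+\vartheta}{1-\vartheta}\Big)^2-1.
\end{equation}
Suppose that distinct vectors $u_1,\dots,u_n$ form a $\theta$-confusable set, that $u_i$ is $s_i$-sparse, and that $\langle u_i,u_j\rangle\le0$ for $i\ne j$. Assume either (i) $\min_is_i\ge ts$, or (ii) $n=3$, $\beta\le4/3$ and $\max_is_i\ge ts$. Then
$$\sum_is_i\ge ts\Big(\frac n2+\frac{n-1}\beta\Big).$$
\end{lemma}

\begin{proof}
Put $m_i=s_i/(ts)$ and $\nu_i=\|u_i\|_2^2$. Number the vectors so that $\nu_1$ is least, and put $Y=\|\Psi u_1\|_2^2$. If $u_1=0$, omit the index $1$ from the sums below. Let $v_{i1},\dots,v_{is_i}$ be the pieces of $u_i$, and set
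$$c_i=\frac1{s_i-1}\sum_{j<j'}\|\Psi(v_{ij}-v_{ij'})\|_2^2,$$
with $c_i=\nu_i$ if $s_i=1$. By \eqref{rip}, $\nu_i\le c_i\le(1+\Gamma)\nu_i$.

Let $0\le w_i\le m_i$ and $\sum_iw_i\le1$; all sums now run over the support of $w$. The integers $k_i=\lceil w_its\rceil$ satisfy $k_i\le s_i$ and $\sum k_i\le k$. Independently for each $i$, let $\xi_i$ be $s_i/k_i$ times the sum of a uniformly random set of $k_i$ pieces of $u_i$. Then $\xi=\sum\lambda_i\xi_i$ is $k$-sparse and has mean $u_\lambda=\sum\lambda_iu_i$. By \eqref{s2},
\begin{align*}
\E\|\Psi\xi\|_2^2&=\|\Psi u_\lambda\|_2^2+\sum\lambda_i^2c_i(s_i/k_i-1),\\
\E\|\xi\|_2^2&=\|u_\lambda\|_2^2+\sum\lambda_i^2\nu_i(s_i/k_i-1).
\end{align*}
Insert these into \eqref{rip}. Since $\nu_i\le c_i\le(1+\Gamma)\nu_i$, both inequalities remain true when $s_i/k_i$ is increased to $m_i/w_i$. Put
$$\mathcal V=\sum\lambda_i^2c_i(m_i/w_i-1)\ge0,\qquad\mathcal N=\sum\lambda_i^2\nu_im_i/w_i.$$
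For $\lambda$ as in \eqref{L} we have $\|u_\lambda\|_2^2\ge\sum\lambda_i^2\nu_i$, and for $\lambda$ as in \eqref{U} the reverse holds. In these two cases we obtain, respectively,
$$\|\Psi u_\lambda\|_2^2+\mathcal V\ge\mathcal N,\qquad\|\Psi u_\lambda\|_2^2+\mathcal V\le(1+\Gamma)\mathcal N.$$

Next, $\|\Psi(u_i-u_1)\|_2\le2\theta\|u_i\|_2$, and so $\|\Psi u_\lambda-(\sum\lambda_i)\Psi u_1\|_2\le\vartheta\sqrt{\mathcal N}$. The function $a\mapsto\sqrt{a^2+\mathcal V}$ is $1$-Lipschitz. Hence, in the same two cases,
$$Y\Big(\sum\lambda_i\Big)^2+\mathcal V\ge(1-\vartheta)^2\mathcal N,\qquad Y\Big(\sum\lambda_i\Big)^2+\mathcal V\le(1+\beta)(1-\vartheta)^2\mathcal N.$$
These are \eqref{L} and \eqref{U} for the positive numbers
$$p_i=m_i\Big(1-\frac{(1-\vartheta)^2\nu_i}{c_i}\Big),\qquad q_i=m_i\Big(\frac{(1+\beta)(1-\vartheta)^2\nu_i}{c_i}-1\Big),$$
which satisfy $(1+\beta)p_i+q_i=\beta m_i$. If $u_1\ne0$, Lemma~\ref{l3} finishes the proof.

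If $u_1=0$, then $Y=0$, and \eqref{L} gives $p_i\ge\min\{1,m_i\}$ for $i\ge2$. As $p_i<m_i$, we get $p_i\ge1$ and $m_i\ge1+1/\beta$. Summing over $i\ge2$ gives the claim, since $n-1\ge n/2$.
\end{proof}

\section{Main results}

Except in Theorem~\ref{t4}, $D$ is an arbitrary tight frame.

\medskip\noindent A. Bounded Noise\medskip

If $\|z\|_2\le\varepsilon$, the first term on the right of \eqref{list} is at most $A\varepsilon$. The list is formed without knowledge of $\varepsilon$.

\begin{theorem}\label{t1}
Let $k=ts$ be an integer with $2\le k\le4s/3$, and let $0<\eta<1$. If
$$\delta_k\le(1-\eta)\frac{k-1}{2s-1},$$
then $\Phi$ allows list recovery of order $s$ with
$$L=\Big(\frac{13}\eta\Big)^{7s/6},\qquad A=\frac{11}{\sqrt\eta},\qquad B=\frac{36}\eta+\frac{14}{\sqrt{\eta t}}.$$
\end{theorem}

\begin{remark}
None of $L,A,B$ depends on $M$, $N$ or $d$. The gain over the bound of \cite{HWZW,ZL18} is
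$$\frac{k-1}{2s-1}-\frac t{4-t}=\frac{(k-2)(2s-k)}{(2s-1)(4s-k)},$$
which is positive for $k\ge3$. It vanishes for $k=2$, the order that corresponds to mutual coherence.
\end{remark}

\begin{theorem}\label{t2}
Let $0<t\le1$. If
$$\delta_{\lceil ts\rceil+2}\le\delta<\frac{2t}{6-t},$$
then $\Phi$ allows list recovery of order $s$ with size $L=2$ and with constants $A,B$ that depend only on $t$ and $\delta$.
\end{theorem}

If $\Phi f=b$ and $\|D^*f\|_0\le s$, then \eqref{list} forces $f\in\Lambda(b)$. This gives the noiseless statement.

\begin{corollary}
Consider the signals $f$ with $\Phi f=b$ and $\|D^*f\|_0\le s$. If $\delta_{s+2}<2/5$, there are at most two. If $\delta_s\le\delta<(s-1)/(2s-1)$, their number is bounded in terms of $s$ and $\delta$ alone.
\end{corollary}

The two thresholds belong to one sequence. The next theorem exhibits it for a class of families that includes those with disjoint analysis supports.

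\begin{theorem}\label{t3}
Let $0<t\le1$ and $n\ge2$. If
$$\delta_{\lceil ts\rceil+n-1}<\frac{t(n-1)}{2n-t},$$
then there are no $n$ distinct signals $f_i$ with $\Phi f_1=\dots=\Phi f_n$, $\|D^*f_i\|_0\le s$, and $\langle f_i,f_j\rangle\le0$ for $i\ne j$.
\end{theorem}

None of these bounds can be raised, even without noise.

\begin{theorem}\label{t4}
Let $2\le k<2s$, $n\ge2$, $N=ns$ and $D=I$. There is a matrix $\Phi$ with
$$\delta_k\le\min\Big\{\frac{k(n-1)}{2sn-k},\ \frac{k-1}{2s-1}\Big\}$$
that maps $n$ nonzero $s$-sparse vectors with disjoint supports to the same point.
\end{theorem}

\begin{remark}
Since $n$ is arbitrary, the threshold in Theorem~\ref{t1} is exact for each admissible pair $(k,s)$. Now fix $n$, take $k=\lceil ts\rceil+n-1$ and let $s\to\infty$. The first term of the minimum tends to $t(n-1)/(2n-t)$. So the constants in Theorem~\ref{t2} (where $n=3$) and Theorem~\ref{t3} are the largest that are valid for all $s$.
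\end{remark}

\begin{remark}
A list can be reduced to one signal by cross validation, as in Ward \cite{Ward}. Let $G$ be an $m\times N$ matrix with independent $N(0,1/m)$ entries, independent of $f$ and $b$. With probability at least $1-2Le^{-cm}$, where $c>0$ is absolute, $G$ preserves all the norms $\|f-g\|_2$, $g\in\Lambda(b)$, up to a factor $1\pm\frac12$. The member of the list that minimizes $\|Gf-Gg\|_2$ then has error at most three times the bound \eqref{list}. Under Theorem~\ref{t1} this takes $O(s\log(13/\eta))$ further measurements, whatever $d$ is.
\end{remark}

\noindent B. Gaussian Noise\medskip

For $z\sim N(0,\sigma^2I)$, Gaussian concentration gives $\|z\|_2\le\sigma(\sqrt M+\sqrt{2\log M})$ with probability at least $1-1/M$. Substituting this in \eqref{list} gives the following.

\begin{corollary}
Let $b=\Phi f+z$ with $z\sim N(0,\sigma^2I)$. Under the hypotheses of Theorem~\ref{t1} or Theorem~\ref{t2}, with probability at least $1-1/M$ some $g\in\Lambda(b)$ satisfies
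$$\|g-f\|_2\le A\sigma\big(\sqrt M+\sqrt{2\log M}\big)+B\frac{\|D^*f-(D^*f)_{[s]}\|_1}{\sqrt s}.$$
\end{corollary}

\section{Proofs of main results}

\noindent\textbf{Proof of Theorem \ref{t1}.}
We first show that a random sparse vector whose measurements vary little must have a large mean. We then use this to find a coordinate shared by many members of any confusable set.

\emph{Step 1.} Put $\Gamma_s=2(k-1)/(2s-k)$. Let $x$ be a random $s$-sparse vector with finitely many values and with mean $\bar x$. Write
$$V=\E\|x-\bar x\|_2^2,\qquad W=\E\|\Psi(x-\bar x)\|_2^2,\qquad R=\|\bar x\|_2^2.$$
Using only \eqref{rip} and $2\le k\le4s/3$, we prove that
\begin{equation}\label{key}
\Gamma_s(V-W)\le\Gamma(V+3R).
\end{equation}

Let $F(v)=\|\Psi v\|_2^2-\|v\|_2^2$ and $G(v)=\Gamma\|v\|_2^2-F(v)$. Both forms are nonnegative on $k$-sparse vectors. Let $v_1,\dots,v_s$ be the pieces of $x$, and put
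$$U=V-W,\quad P=F(\bar x),\quad H=\E\sum_jF(v_j),\quad P_0=\frac{sU}{2s-k},\quad H_0=\frac{(k-1)U}{2s-k}.$$
For an independent copy $x'$ of $x$ we have $\E F(x)=P-U$ and $\E F(x-x')=-2U$.

Choose $k$ of the $2s$ pieces of $x$ and $-x'$ at random, and evaluate $F$ on their sum. By \eqref{s1}, $-2(k-1)U+2(2s-k)H\ge0$, that is,
\begin{equation}\label{a}
H\ge H_0.
\end{equation}

If $k\le s$, choose instead $k$ of the $s$ pieces of $x$. Then \eqref{s1} gives $(k-1)(P-U)+(s-k)H\ge0$, which is the same as
\begin{equation}\label{b}
(k-1)(P-P_0)+(s-k)(H-H_0)\ge0.
\end{equation}
If $k=s+l$ with $1\le l\le s/3$, subtract $l$ random pieces of $x'$ from $x$. The result is $k$-sparse, so
$$P-U-\frac{2l}sP+\frac{l}{s(s-1)}\big[(l-1)(P-U)+(s-l)H\big]\ge0.$$
After multiplication by $s(s-1)$ this reads
$$(s-l)\big[(s-l-1)P+lH\big]\ge\big[s(s-1)+l(l-1)\big]U,$$
or equivalently
\begin{equation}\label{c}
(s-l-1)(P-P_0)+l(H-H_0)\ge0.
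\end{equation}
Here $s\ge3$, so $0<(k-1)l\le(4s/3-1)s/3\le s(2s/3-1)\le s(s-l-1)$. Consequently, \eqref{a} together with \eqref{b} or \eqref{c} gives $(k-1)(P-P_0)+s(H-H_0)\ge0$. Thus
\begin{equation}\label{d}
sH+(k-1)P\ge sH_0+(k-1)P_0=s\Gamma_sU.
\end{equation}

For a bound in the other direction we sample independently, as in Maurey's empirical method \cite{Pis}. Take $k$ independent copies of $x$, and let $\xi_j$ be a uniformly random piece of the $j$th copy. Then $\E\xi_j=\bar x/s$, and
$$0\le\E G\Big(\sum_{j=1}^k\xi_j\Big)=\frac ks\big[\Gamma(V+R)-H\big]+\frac{k(k-1)}{s^2}(\Gamma R-P).$$
Hence $sH+(k-1)P\le\Gamma[sV+(s+k-1)R]$. With \eqref{d} and $s+k-1\le3s$, this proves \eqref{key}.

\emph{Step 2.} Take $\delta=(1-\eta)(k-1)/(2s-1)$, so that $\Gamma\le(1-\eta)\Gamma_s$. Put $r=\lfloor\eta s/6\rfloor$, $s'=s+r$ and $\theta=\sqrt\eta/2$. Since $2s-k\ge2s/3$, we have $\Gamma_s\le(1+\eta/2)\Gamma_{s'}$, and therefore $\Gamma\le(1-\eta/2)\Gamma_{s'}$.

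Let $\mathcal X$ be a $\theta$-confusable set of at least two $s'$-sparse vectors, and let $T$ be the intersection of their supports. Draw a member of $\mathcal X$ uniformly, and subtract from each of its coordinates in $T$ the mean of that coordinate. The resulting random vector $x$ is still $s'$-sparse, and $\bar x$ vanishes on $T$. Also $V>0$ and
$$2W=\E\|\Psi(x-x')\|_2^2\le\theta^2\,\E\|x-x'\|_2^2=\eta V/2.$$
So \eqref{key}, with $s'$ in place of $s$, gives $(1-\eta/4)V\le(1-\eta/2)V+3R$. That is, $R\ge\eta V/12>0$.

Let $p$ be the maximum of $\mathbb P(x_a\ne0)$ over $a\notin T$. By the Cauchy--Schwarz inequality, $\bar x_a^2\le p\,\E x_a^2$ for $a\notin T$. Summing gives $R\le p(V+R)$, and so $p\ge\eta/13$. Hence $\mathcal X$ has a subset of at least $\eta|\mathcal X|/13$ vectors whose supports have an intersection strictly larger than $T$.

This subset is again confusable, so we can iterate, as in the proof of the sunflower lemma \cite{ER}. The intersection never has more than $s'$ elements, so we reach a single vector within $s'$ steps. Therefore
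$$|\mathcal X|\le(13/\eta)^{s'}\le(13/\eta)^{7s/6}.$$
Finally, $\delta\le2/3$, $1+\Gamma\le5$ and $r+1\ge\eta s/6$. The constants of Lemma~\ref{l2} are thus at most
$$\frac{6\sqrt3}{\sqrt\eta}\le\frac{11}{\sqrt\eta}\qquad\text{and}\qquad\sqrt{\frac6\eta}+\frac{6\sqrt5}{\sqrt\eta}\Big(\sqrt{\frac6\eta}+\frac1{\sqrt t}\Big)\le\frac{36}\eta+\frac{14}{\sqrt{\eta t}}.$$
\qed

\medskip\noindent\textbf{Proof of Theorem \ref{t2}.}
Let $k=\lceil ts\rceil+2$. The hypothesis says that $\Gamma<4t/(3(2-t))$. Choose $\theta>0$ so small that the number $\beta$ in \eqref{beta}, with $n=3$, obeys the same strict inequality. Then $\beta\le4/3$ and $t(3/2+2/\beta)>3$. Choose $\eta>0$ with $t(3/2+2/\beta)>3(1+\eta)$, and put $r=\lfloor\eta s\rfloor$. Both $\theta$ and $\eta$ depend only on $t$ and $\delta$.

Suppose that three distinct $(s+r)$-sparse vectors $x_1,x_2,x_3$ form a $\theta$-confusable set. Let $c$ be their coordinatewise median, and put $u_i=x_i-c$. The $u_i$ are again confusable. In each coordinate one of them is zero and the other two have nonpositive product. Hence $\langle u_i,u_j\rangle\le0$ for $i\ne j$.

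The translation does not increase the total number of nonzero entries. Indeed, in a coordinate where at least two of the $x_i$ vanish, the median is zero. In any other coordinate there are at least two nonzero entries before the translation and at most two after it. So we can choose integers $s_i\ge\|u_i\|_0$ with $s_1+s_2+s_3=3(s+r)$. In particular $\max_is_i\ge ts$, and Lemma~\ref{l4}(ii) gives
$$3(s+r)\ge ts\Big(\frac32+\frac2\beta\Big)>3(1+\eta)s,$$
which is impossible. Lemma~\ref{l2} now applies with $L=2$. Its constants are bounded in terms of $t$ and $\delta$, because $r+1\ge\eta s$ and $k\ge ts$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{t3}.}
Take $k=\lceil ts\rceil+n-1$ and $\delta=\delta_k$. The hypothesis says that $\Gamma<2t(n-1)/(n(2-t))$. If such signals existed, the vectors $u_i=D^*f_i$ would have pairwise nonpositive inner products and the same image under $\Psi$. For every small $\theta>0$, Lemma~\ref{l4}(i) with $s_i=s$ would give $n\ge t(n/2+(n-1)/\beta)$, that is, $\beta\ge2t(n-1)/(n(2-t))$. Since $\beta\to\Gamma$ as $\theta\to0$, this is a contradiction. \qed

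\medskip\noindent\textbf{Proof of Theorem \ref{t4}.}
Divide $\{1,\dots,ns\}$ into $n$ blocks of size $s$, and let $a_i$ be the sum of the entries of $x\in\R^{ns}$ over the $i$th block. Define
$$Q(x)=\|x\|_2^2-\frac1s\sum_ia_i^2+\frac1{2s}\Big(\sum_ia_i\Big)^2.$$
By the Cauchy--Schwarz inequality, $Q$ is positive semidefinite. It vanishes on the difference of the indicator vectors of any two blocks.

Let $x$ be $k$-sparse and put $n'=\min\{n,k\}\ge2$. Expanding the squares shows that $2\sum_ia_i^2\le(\sum_ia_i)^2+(\sum_i|a_i|)^2$. At most $n'$ of the $a_i$ are nonzero, so $\sum_ia_i^2\ge(\sum_ia_i)^2/n'$. Also $(\sum_i|a_i|)^2\le\|x\|_1^2\le k\|x\|_2^2$. These three facts give
$$\Big(1-\frac k{2s}\Big)\|x\|_2^2\le Q(x)\le\Big(1+\frac k{2s}-\frac k{sn'}\Big)\|x\|_2^2.$$
Choose $\Phi$ with $\|\Phi x\|_2^2=Q(x)/(1-k/(sn'))$. The indicator vectors of the $n$ blocks have the same image under $\Phi$, and
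$$\delta_k\le\frac{k(n'-1)}{2sn'-k}.$$
The right side increases with $n'$ and equals $(k-1)/(2s-1)$ when $n'=k$. It is therefore the stated minimum. \qed

\section{Conclusions}

We have studied what remains of sparse recovery with tight frames once $\delta_{ts}$ reaches $t/(4-t)$. For $t\le1$, up to a shift of two in the order, the signal is stably determined up to two candidates below $2t/(6-t)$. For $t\le4/3$ it is stably determined up to a dimension-free number of candidates below $(ts-1)/(2s-1)$. Both bounds are sharp for $D=I$, the first as $s\to\infty$ and the second for every $s$.

Three questions are left open. We do not know whether the list size in Theorem~\ref{t1} must grow with $s$ when $\eta$ is fixed. Nor do we know whether the condition on inner products in Theorem~\ref{t3} can be dropped for $n\ge4$, as Theorem~\ref{t2} shows it can for $n=3$. Lastly, the decoder of Lemma~\ref{l2} searches over all supports, and we have not shown that the lists can be computed efficiently.

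\end{document}
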